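# The Cost of Message Startups in Single-Ported Data Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Massively parallel sorting algorithms spend much of their time on irregular data exchange. Consider $P$ fully connected, single-ported, full-duplex processors on which a message of $w$ words costs $\alpha+w\beta$, where $\alpha\ge\beta$. Direct delivery takes at least the load $L$ of the busiest port, and the standard schedules can lose a factor of two. We determine the order of the unavoidable loss. For large $P$ and $L\ge\alpha\log^3P$, the optimal time is in the worst case
$$L+\Theta\big(\min\{\alpha^{1/3}L^{2/3},\ \alpha P^2\}\big).$$
The upper bound uses direct delivery and a schedule computed offline in randomized polynomial time. The lower bound holds even if words may be forwarded and repacked, as long as they are not encoded. In particular, an exchange with $h$ words and $r=\omega(\log P)$ messages per port can be done in time $(1+o(1))(h\beta+r\alpha)$, whereas $h\beta+O(r\alpha)$ is impossible in general. We also give a randomized distributed algorithm that needs no advance knowledge of the communication pattern and takes time $(1+\varepsilon)L+(\alpha+r\beta)(\varepsilon^{-1}\log P)^{O(1)}$.

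## 1 Introduction

A bulk synchronous algorithm alternates between local work and a data exchange, in which every processing element (PE) sends messages of varying sizes to some other PEs. On large machines, both the volume of this exchange and the number of message startups matter. The multi-level sorting algorithms of Axtmann, Bingmann, Sanders and Schulz [2] are designed to balance these two costs.

Their running times are stated in terms of a black box $\mathrm{Exch}(P,h,r)$. This is the time for an exchange on $P$ PEs with at most $h$ words and $r$ messages per PE in each direction. They note the lower bound $h\beta+r\alpha$ for direct delivery, expect that it can be approached, and know of no matching upper bound. Their conclusion names better data exchange as the major open problem.

Each cost is easy to handle alone. If startups are free, we cut the messages into words and use bipartite edge coloring. If all messages have the same size, we color the messages themselves. In general, messages of different sizes end at different times, and a PE that becomes free may find all its partners busy. Either it waits, or a message is cut and another startup is paid.

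We determine the price of this conflict. Let $L\le h\beta+r\alpha$ be the total transmission time at the busiest port. Section 4 provides building blocks, in particular a stationary random schedule that keeps ports busy without synchronizing them. Section 5 uses it to deliver every exchange in time
$$L+O\big(\alpha^{1/3}L^{2/3}+\sqrt{\alpha L\log P}\big).$$
For $r=\omega(\log P)$, this confirms the expectation of [2] for offline schedules.

Section 6 shows that the second-order term is optimal up to a constant factor for $\alpha\log^3P\le L\le\alpha P^3$ and large $P$. Beyond this range it is $\Theta(\alpha P^2)$. The lower bound also shows that startup overhead need not be linear in the number of messages. If $h\beta\ge r^3\alpha$ and $3\le r\le P/2$, some exchanges need time $h\beta+\Omega(r^2\alpha)$, even with forwarding.

A sorting algorithm learns its communication pattern only at run time. Section 7 therefore gives a second algorithm, in which the PEs compute the schedule themselves. It comes within a factor $1+\varepsilon$ of $L$, at an additional cost of polylogarithmically many startups and polylogarithmically many words per message. It does not attain the optimal second-order term.

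## 2 Preliminaries

### 2.1 Model of Computation

There are $P\ge2$ PEs with a common clock. Each has a *send port* and a *receive port*, which work independently. A *transmission* of $w$ words occupies the send port of one PE and the receive port of another for an interval of length $\alpha+w\beta$. The intervals at a port must be disjoint. We assume $\alpha\ge\beta>0$ throughout.

An *exchange* has at most one *message* for each ordered pair of distinct PEs, since several could be concatenated. A message of $w\ge1$ words has *length* $\alpha+w\beta$. The *load* of a port is the total length of its messages. The load of the exchange is the largest load of a port. We view the messages as edges of a bipartite graph on the $2P$ ports.

A *direct* schedule cuts messages into *pieces* and transmits each piece from its origin to its destination. Every piece pays its own startup. We write $\mathrm{Exch}(P,h,r)$ for the time of an optimal direct schedule, maximized over exchanges with at most $h$ words and $r$ messages per port.

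In a schedule *with forwarding*, a transmission may carry copies of any words that the sender holds, whatever their origins and destinations. Words are indivisible and are not encoded.

### 2.2 Three Simple Schedules

The *greedy* schedule starts a pending message whenever both its ports are free. A message waits only while one of its ports is busy, so this takes time at most $2L$ [3, 7].

The *packet* schedule cuts messages into packets of at most $s$ words and colors the resulting multigraph. It takes time at most $(h/s+r)(\alpha+s\beta)$. For the best $s$ this is about $h\beta+r\alpha+2\sqrt{h\beta\cdot r\alpha}$, which again loses a factor of two when $h\beta=r\alpha$.

The *Birkhoff* schedule pads the matrix of message sizes until all row and column sums equal the maximum volume $h$ of a port. It writes the result as an integer combination of at most $P^2$ permutation matrices and executes these in turn. This takes time at most
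$$h\beta+\alpha P^2\le L+\alpha P^2. \tag{1}$$

## 3 More Related Work

Scheduling uncut messages is the open shop problem [11] and a case of file transfer scheduling [7]. It is NP-hard to approximate within a factor below $5/4$ [20], recently raised to $4/3$ [21]. Greedy schedules on $m$ machines have the exact ratio $2-1/m$ [22]. A line of work going back to [3] gives optimal schedules when the machine load is large. The recent bound in [6] asks for $23m$ times the longest operation, which requires many more jobs than machines. An exchange has equally many senders and receivers.

In preemptive bipartite scheduling [1, 8], every change of the matching stops the whole switch for a setup time. In our model a startup concerns only two ports, and our schedules rely on this.

Messages of one word can be routed online in $O(h+\log\log P)$ steps with high probability if collisions are allowed [10]. Sanders and Solis-Oba [19] determine how much forwarding helps for half-duplex communication without startups.

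Several of our tools are known. Hard-core distributions with prescribed marginals [18] were used for edge coloring by Kahn [15]. The correlation inequality in Lemma 1 goes back to Heilmann and Lieb [12]. The process in Section 4.2 is a discrete loss network, and its stationarity is the insensitivity property of such networks [5, 16]. Jiang and Walrand [14] use these networks to achieve optimal long-run throughput in wireless scheduling. What we add is a quantitative analysis for a finite set of messages, each of which can be sent only once. Section 7 combines dependent rounding [9] with parallel edge coloring [17].

## 4 Building Blocks

### 4.1 Random Matchings with Prescribed Marginals

Let $G$ be a bipartite multigraph with *activities* $\lambda_e>0$ on its edges. The *hard-core distribution* gives a matching $M$ the probability $\prod_{e\in M}\lambda_e/Z(G)$, where $Z(G)$ normalizes. For a function $x$ on the edges, $x(v)$ is its sum over the edges at $v$.

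**Lemma 1.** *Let $x_e>0$ for all edges and $x(v)\le1-\eta$ for all vertices, where $\eta>0$. There are activities with $\mathbf P[e\in M]=x_e$ for all $e$. They satisfy $x_e\le\lambda_e\le x_e/\eta^2$.*

*Proof.* Put $\theta_e=\ln\lambda_e$ and consider the concave function
$$g(\theta)=\sum_e x_e\theta_e-\ln Z(G). \tag{2}$$
Since $G$ is bipartite, $x$ is an interior point of its matching polytope. Hence $\ln Z(G)\ge\max_M\sum_{e\in M}\theta_e\ge\sum_e x_e\theta_e+c\|\theta\|$ for some $c>0$, and $g$ attains its maximum. The partial derivatives $x_e-\mathbf P[e\in M]$ vanish there.

For vertices $u,w$ on opposite sides, we claim that
$$Z(G-u)\,Z(G-w)\le Z(G)\,Z(G-u-w).$$
Take a matching $M$ missing $u$ and a matching $M'$ missing $w$. The component of $u$ in their symmetric difference is a path, possibly without edges, that starts at $u$. It enters the side of $w$ only through edges of $M'$, so it avoids $w$. Exchange the two matchings along this path. The second matching now misses both $u$ and $w$. The operation preserves the product of the weights and is undone by repeating it. This proves the claim.

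For an edge $e=uw$ we obtain
$$x_e=\lambda_e\,\mathbf P[u,w\text{ unmatched}]\ge\lambda_e(1-x(u))(1-x(w))\ge\lambda_e\eta^2 .$$
The equality also gives $x_e\le\lambda_e$. ∎

### 4.2 A Stationary Schedule

We now divide time into *ticks* and fill a *frame* of $S$ ticks. The edges of $G$ are pieces with integer lengths $1\le\ell_e\le S$. Vertex $v$ has $d_v$ pieces. Suppose that $\Lambda$ and $D>0$ satisfy $\ell(v)\le\Lambda-D$ for all $v$.

Apply Lemma 1 with $x_e=\ell_e/\Lambda$ and $\eta=D/\Lambda$. Replace each piece $e$ by parallel copies $(e,a)$, one for each *age* $a\in\{0,\dots,\ell_e-1\}$. Give each copy the activity
$$\nu_e=\lambda_e/\ell_e\le\Lambda/D^2. \tag{3}$$
Let $\pi$ be the hard-core distribution on the copies. A sample from $\pi$ is a matching as in Lemma 1 with independent uniform ages. Thus each copy is present with probability $1/\Lambda$, and $v$ is unmatched with probability $q_v=1-\ell(v)/\Lambda$.

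Draw the matching $M_1$ for the first tick from $\pi$. Obtain $M_t$ from $M_{t-1}$ in two steps.

1. Replace every present copy $(e,a)$ by $(e,(a+1)\bmod\ell_e)$.
2. Go through the pieces $e$ in a fixed order. Remove $(e,0)$ if it is present. Then, if both ends of $e$ are unmatched, insert $(e,0)$ with probability $\nu_e/(1+\nu_e)$.

Step 1 permutes parallel copies of equal activity. Each update in Step 2 redraws the presence of one copy from its conditional distribution given all other copies. Both steps therefore preserve $\pi$.

A *run* of $e$ is a maximal sequence of consecutive ticks in which $e$ is present and its age increases by one per tick. The runs at a vertex are disjoint. A run has $\ell_e$ ticks unless it is *truncated* by the beginning or the end of the frame.

The process may choose a piece again after it has been sent. Forbidding this would destroy stationarity, so we leave such runs unused. A tick is *wasted* at $v$ if it does not belong to the first run of a piece at $v$. Repeated runs turn out to be rare because they can begin only in the few ticks in which $v$ is free.

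**Lemma 2.** *The expected number of ticks wasted at $v$ is at most*
$$S\,q_v+S\Big(q_v+\frac{d_v}{\Lambda}\Big)\frac{2S\Lambda}{D^2}.$$

*Proof.* The first term counts the ticks in which $v$ is unmatched. It remains to count repeated runs.

Call $v$ *open* at tick $t\ge2$ if, after Step 1, no copy of positive age covers it. By stationarity this has probability $q_v+d_v/\Lambda$. A run can begin at $v$ only if $v$ is open.

Condition on the history up to this point, and suppose that $v$ is open. Let $U$ be the set of pieces at $v$ that have been present before tick $t$. Their first runs are disjoint and have ended. Only the one containing tick 1 can be truncated. Hence $\sum_{e\in U}\ell_e\le2S$.

Step 2 inserts $e$ with conditional probability at most $\nu_e$. By (3), the repeated runs that begin at $v$ in this tick have expected total length at most $\sum_{e\in U}\nu_e\ell_e\le2S\Lambda/D^2$. Summing over the ticks gives the second term. ∎

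## 5 Data Exchange by Stationary Frames

The algorithm works in *phases*, each of which removes a constant fraction of the load. A phase is a sequence of frames. For every frame we run the process of Section 4.2 afresh on the remaining pieces. A new frame may cut the pieces in progress, but this costs each port only a constant number of startups.

Consider a phase that starts with load at most $L$. Put
$$A=\left\lfloor\min\left\{\Big(\frac L\alpha\Big)^{1/3},\ \Big(\frac{L}{2\alpha\ln 4P}\Big)^{1/2}\right\}\right\rfloor .$$
If $A<400$, we finish with the greedy schedule. Otherwise let
$$\varepsilon=4/A,\qquad \tau=\alpha/A,\qquad S=A^2 .$$
A tick takes time $\tau$, so a startup takes $A$ ticks.

**Preparation.** Cut each message into pieces of $\lfloor(A-1)\alpha/\beta\rfloor$ words and at most one smaller piece. The words of a full piece take time at least $(A-2)\alpha$. The additional startups thus increase the load by a factor of at most $1+1/(A-2)$. Round the lengths up to whole ticks, which costs another factor of at most $1+1/A$. Every piece now has between $A$ and $S$ ticks, and every port has load at most
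$$B=\lceil(1+3/A)L/\tau\rceil$$
ticks. Note that $A^4\le L/\tau\le B\le(1+\varepsilon)L/\tau$.

Raise the load of each port to exactly $B$ with dummy pieces. These have length $S$, except for at most one shorter piece per port, and each leads to a new vertex of its own. Every port now has at most $B/A+1\le2B/A$ pieces. From here on, the length of a piece is an upper bound on the time needed to transmit its remaining words.

**Frames.** Let $D=\varepsilon B$ and $K=\lfloor B/(10S)\rfloor$. For $k=0,\dots,K-1$, generate a frame with
$$\Lambda=B-kS+2D .$$
Only the first run of each piece is used. If this run is complete, we transmit the piece and delete it. If it is truncated and has $t>2A$ ticks, we transmit as many words as fit and reduce the length of the piece by $t-2A$. This is valid because the startup and the rounding to whole words together cost at most $\alpha+\beta\le2A\tau$. Shorter truncated runs are ignored. Dummy pieces are accounted for in the same way.

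The *loss* of a port in a frame is $S$ minus the decrease of its load. It lies in $[0,S]$. After $k$ frames, port $v$ has load $B-kS+Y_v$, where $Y_v$ is its total loss. The phase *fails* and stops as soon as some $Y_v$ exceeds $D$. Until then every port has load at most $\Lambda-D$, as Section 4.2 requires. The same holds for the dummy vertices, whose load is at most $S$.

**Lemma 3.** *A phase fails with probability at most $1/2$. A successful phase takes some time $T_0$ and leaves an exchange of load at most*
$$L'=(1+3\varepsilon)L-T_0\le0.94L .$$

*Proof.* Consider a port $v$ and a frame before which the phase has not failed. We have $0.9B\le\Lambda\le1.02B$. Therefore
$$q_v\le\frac{2D}{\Lambda}\le2.3\varepsilon,\qquad \frac{d_v}{\Lambda}\le0.6\varepsilon,\qquad \frac{2S\Lambda}{D^2}\le\frac{2.04A^4}{16B}\le0.13 .$$
By Lemma 2, at most $3\varepsilon S$ ticks are wasted at $v$ in expectation. There are at most two truncated runs at $v$, and they lose at most $4A=\varepsilon S$ further ticks. So the expected loss, conditioned on all earlier frames, is at most $4\varepsilon S$. We use only the bound $5\varepsilon S$, which leaves room for the approximations in Appendix A.

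Count all losses after a failure as zero. Since $2^z\le1+z$ on $[0,1]$, the final value of $Y_v$ satisfies
$$\mathbf E\big[2^{Y_v/S}\big]\le(1+5\varepsilon)^K\le e^{D/(2S)} .$$
Markov's inequality gives $\mathbf P[Y_v>D]\le e^{-D/(6S)}$. Moreover,
$$\frac DS=\frac{4B}{A^3}\ge\frac{4L}{\alpha A^2}\ge8\ln4P .$$
A union bound over the $2P$ ports proves the first claim.

A successful phase takes time $T_0=KS\tau\ge L/10-A\alpha\ge0.099L$. Discard the dummy pieces and reunite the remaining pieces of each message. The resulting load is at most
$$(B-KS+D)\tau\le(1+\varepsilon)^2L-T_0\le L' .$$
Finally, $\varepsilon\le0.01$ gives $L'\le0.94L$. ∎

**Theorem 1.** *Every exchange of load at most $L$ on $P$ PEs has a direct schedule that takes time*
$$L+O\big(\alpha^{1/3}L^{2/3}+\sqrt{\alpha L\log P}\big).$$
*Given the message sizes, such a schedule can be computed in expected polynomial time.*

*Proof.* Write $\Phi(L)=\alpha^{1/3}L^{2/3}+\sqrt{\alpha L\ln4P}$. Concatenate successful phases, starting from $L_0=L$ and letting $L_{i+1}$ be the bound $L'$ of Lemma 3 for $L_i$. Phase $i$ takes time
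$$L_i-L_{i+1}+3\varepsilon L_i=L_i-L_{i+1}+O(\Phi(L_i)).$$
At the first index $j$ with $A<400$ we have $L_j=O(\Phi(L_j))$, and the greedy schedule takes time at most $2L_j$. The total time is thus $L+O(\sum_i\Phi(L_i))$. Since $L_i\le0.94^iL$, the sum is $O(\Phi(L))$. Appendix A explains how to compute the schedule. ∎

## 6 A Matching Lower Bound

We construct an exchange in which a sender $s$ and a receiver $t$ each have about $n$ partners. Unless other ports waste time, most of the $n^2$ combinations of a partner of $s$ and a partner of $t$ have to occur at some moment. This forces $s$ or $t$ to pay quadratically many startups.

Let $n\ge2$, $h\ge n^2$ and $z=\lfloor h/n^2\rfloor$. A *gadget* has send ports $s,u_1,\dots,u_n,v_1,\dots,v_n$ and receive ports $a_1,\dots,a_n,b_1,\dots,b_n,t$. For all $i$ and $j$ it has the following messages, where a message with no words is omitted.

| message | words |
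|---|---|
| $s\to a_i$ | $nz$ |
| $u_i\to a_i$ | $h-nz$ |
| $u_i\to b_j$ | $z$ |
| $v_j\to b_j$ | $h-nz$ |
| $v_j\to t$ | $nz$ |
| $s\to t$ | $h-n^2z$ |

Every port has exactly $h$ words in at most $n+1$ messages.

For $P\ge2n+2$, take $\lfloor P/(2n+1)\rfloor$ disjoint gadgets. Pair the remaining send and receive ports by messages of $h$ words. We still have to group the ports into PEs so that no PE sends to itself. This is possible by Hall's theorem, since every port is nonadjacent to at least $P/2$ ports on the other side.

**Theorem 2.** *Let $n\ge2$, $h\ge n^2$ and $P\ge2n+2$. There is an exchange with $h$ words and at most $n+1$ messages per port for which every schedule, even with forwarding, takes time at least*
$$h\beta+\min\Big\{\frac{n^2\alpha}{4},\ \frac{h\beta}{100n}\Big\}.$$

*Proof.* Consider a schedule for the above exchange that takes time $h\beta+E$. Within each transmission, give every word its own subinterval of length $\beta$. Call a word *direct* if some transmission takes it from its origin to its destination. In that case, *mark* the first such subinterval at both ports.

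There are $Ph$ words, and each indirect word is transmitted at least twice. The send ports have total time $P(h\beta+E)$. Hence there are at most $PE/\beta$ indirect words. It follows that the unmarked time of all send ports together is at most $2PE$. The same holds for the receive ports.

Define the *defect* of a gadget as the unmarked time of its ports plus $\beta$ times the number of its indirect words. The defects sum to at most $5PE$, and there are at least $P/(2(2n+1))$ gadgets. Fix a gadget with defect at most $10(2n+1)E\le25nE$. We may assume $E<h\beta/(100n)$. The defect is then less than $h\beta/4\le n^2z\beta/2$.

Call a moment *good for $(i,j)$* if it lies in the marked interval of a word of $u_i\to b_j$ and is also marked at both $a_i$ and $v_j$. For fixed $i$, the marked intervals of the messages $u_i\to b_j$ are disjoint. The same is true for fixed $j$. So the good time, summed over all pairs, is at least $n^2z\beta$ minus the defect, and hence at least $n^2z\beta/2$. One pair contributes at most $z\beta$. Therefore at least $n^2/2$ pairs have a good moment.

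At a moment that is good for $(i,j)$, port $a_i$ receives a direct word. Its only possible origins are $s$ and $u_i$, and $u_i$ is transmitting to $b_j$. Thus $s$ is transmitting to $a_i$. In the same way, $v_j$ is transmitting to $t$.

The pair of transmissions in progress at $s$ and $t$ takes a new value only when one of them begins. So $s$ and $t$ together take part in at least $n^2/2$ transmissions, counted at each of the two ports. Each of these ports also has to move $h$ words, which leaves time for at most $E/\alpha$ startups. Hence $2E/\alpha\ge n^2/2$. ∎

We now combine the bounds.

**Theorem 3.** *Let $P$ be sufficiently large and $L\ge\alpha\log^3P$. The optimal time, maximized over all exchanges of load at most $L$ on $P$ PEs, is*
$$L+\Theta\big(\min\{\alpha^{1/3}L^{2/3},\ \alpha P^2\}\big).$$
*This holds both for direct schedules and for schedules with forwarding.*

*Proof.* The assumption on $L$ gives $\sqrt{\alpha L\log P}\le\alpha^{1/3}L^{2/3}$. The upper bound thus follows from Theorem 1 and (1).

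For the lower bound, put
$$n=\big\lfloor\min\{P/2-1,\ (L/\alpha)^{1/3}\}\big\rfloor,\qquad h=\big\lfloor(L-(n+1)\alpha)/\beta\big\rfloor .$$
Since $P$ is large, so is $n$. We have $h\beta\ge L-(n+2)\alpha\ge n^3\alpha/2$, and in particular $h\ge n^2$. The exchange of Theorem 2 has load at most $L$. It needs time at least $L-(n+2)\alpha+n^2\alpha/200=L+\Omega(n^2\alpha)$. ∎

**Corollary 1.** *Let $X=h\beta/\alpha$.*

1. *We always have $\mathrm{Exch}(P,h,r)\le\big(1+O(r^{-1/3}+\sqrt{(\log P)/r})\big)(h\beta+r\alpha)$.*
2. *If $3\le r\le P/2$ and $X\ge r^3$, then $\mathrm{Exch}(P,h,r)\ge h\beta+\Omega(r^2\alpha)$.*
3. *If $P$ is sufficiently large, $X\ge\log^3P$ and $X^{1/3}\le r\le\min\{h,P/2\}$, then*
$$\mathrm{Exch}(P,h,r)=h\beta+\Theta\big(\alpha(r+X^{2/3})\big).$$

*Proof.* The upper bounds are Theorem 1 with $L=\alpha(X+r)$. Part 2 is Theorem 2 with $n=r-1$. The lower bound in part 3 combines the bound $h\beta+r\alpha$ with Theorem 2 for $n=\lfloor X^{1/3}\rfloor-1$. ∎

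## 7 Distributed Scheduling

Now each PE initially knows only its outgoing messages. We assume that a PE number or a message size fits into a constant number of words. The frames of Section 5 depend on each other, so we use a different construction whose frames can be generated in parallel. In each frame, a port either serves one long message or works only on pieces of one common length. The latter can be scheduled by edge coloring.

Let $\varepsilon\le1/10$ and $Q=\lceil C\varepsilon^{-1}\log P\rceil$ for a sufficiently large constant $C$. Put
$$\gamma=Q^{-2},\qquad\delta=Q^{-11},\qquad R=Q^{15},\qquad\rho=Q^{-19},$$
and let $N=2^d$ be the least power of two with $N\ge Q^{13}$. We compute the load $L$ and raise this bound to $Q^{21}\alpha$ if it is smaller.

**Classes.** A message is *heavy* if its length exceeds $\delta L$, and *light* otherwise. Cut each light message into pieces of length at most $\rho L$, all but the last as long as possible. Round the length of each piece up to a value $(1+\varepsilon)^i\rho L/P$ with an integer $i\ge0$, its *class*. There are at most $Q$ classes.

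Cutting and rounding each cost a factor of at most $1+\varepsilon$. Rounding adds at most $\rho L/P$ more per message. So a light message now has total length at most $2\delta L$, and a port has load at most $(1+4\varepsilon)L$. Put $L^*=(1+4\varepsilon)L/(1-2\varepsilon)\le2L$.

A *station* is a pair of a port and a class. Each piece joins two stations. Let $\ell(s,t)$ be the total length of the pieces between stations $s$ and $t$, and let $\ell(s)=\sum_t\ell(s,t)$.

**Items.** Give station $s$ exactly $\lceil N(\ell(s)/L^*+\gamma)\rceil$ *tokens*, and write this number as $a_sN$. Represent a heavy message of length $\ell_e$ by $\lceil N\ell_e/L^*\rceil$ parallel edges. Tokens and edges are called *items*. A port has at most
$$(1-2\varepsilon)N+Q\gamma N+Q+1/\delta\le N$$
items. Add blank tokens until it has exactly $N$.

**Frames.** One *halving* pairs up the items at every port. The pairs link the items into even cycles and into paths with a token at each end. Color each cycle and path alternately, and let an independent fair coin decide which of its colors survives. Every port keeps half its items.

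After $d$ halvings, every port has one item left. We call the corresponding station or heavy message *active*. We generate $R$ frames independently in this way.

**Lemma 4.** *In one frame, the following holds.*

1. *A heavy message is active with probability at least $\ell_e/L^*$.*
2. *A sending station $s$ and a receiving station $t$ are both active with probability at least $a_sa_t$.*
3. *For each station $s$, the sum $F_s=\sum_{t\text{ active}}\ell(s,t)/a_t$ exceeds $a_sL^*$ with probability at most $e^{-Q^2}$.*

*Proof.* An item survives a halving with probability $1/2$, and only one item per port survives to the end. This gives part 1.

Consider a token at a send port and a token at a receive port. If they lie on the same path, an odd number of edges separates them, so they have the same color. Otherwise they survive independently. In both cases they survive a halving together with probability at least $1/4$. They survive all halvings with probability at least $N^{-2}$. Summing over the pairs of tokens of $s$ and $t$ gives part 2.

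For part 3, let $c_t=\ell(s,t)/a_t$. After $i$ halvings, give each surviving token of $t$ the weight $c_t2^i/N$. The total weight is a martingale that starts at $\ell(s)$ and ends at $F_s$. The coin of a path changes it by at most the sum of the weights of the two tokens on that path. Station $t$ has at most $N/2^i$ tokens left. So the squares of these bounds sum to at most $2\sum_tc_t^2$ in each halving. Moreover,
$$\sum_tc_t^2\le\frac{2\delta L\cdot\ell(s)}{\gamma^2}\le\frac{2\delta(L^*)^2}{\gamma^2}.$$
Since $a_sL^*\ge\ell(s)+\gamma L^*$, the Azuma–Hoeffding inequality bounds the probability by
$$\exp\Big(-\frac{\gamma^4}{8d\delta}\Big)=\exp\Big(-\frac{Q^3}{8d}\Big)\le e^{-Q^2}.\qquad∎$$

**Delivery.** Every piece independently chooses a uniformly random frame among those in which both its stations are active. A frame takes time $W+2\alpha$, where
$$W=\frac{(1+\varepsilon)L^*}{(1-\varepsilon)R}.$$
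In a frame, an active heavy message transmits as many of its remaining words as fit. The pieces of each class are scheduled by an optimal bipartite edge coloring. Different classes and heavy messages use disjoint ports, so they run simultaneously. The schedule is checked before it is executed, and it is generated again if something does not fit.

**Theorem 4.** *Let $0<\varepsilon\le1$. Consider an exchange of load $L$ with at most $r$ messages per port, where each PE knows only its outgoing messages. With probability at least $1-1/P$, it can be scheduled and delivered without port conflicts in communication time*
$$(1+\varepsilon)L+(\alpha+r\beta)(\varepsilon^{-1}\log P)^{O(1)},$$
*using $r(\varepsilon^{-1}\log P)^{O(1)}$ local operations per PE for scheduling.*

*Proof.* We first show that everything fits. We need four kinds of events.

(a) Each heavy message is active in at least $(1-\varepsilon)R\ell_e/L^*$ frames.

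(b) The two stations $s,t$ of each piece are both active in at least $(1-\varepsilon)Ra_sa_t$ frames.

(c) In each frame, $F_s\le a_sL^*$ for every station $s$.

(d) In each frame, the pieces assigned to any station have total length at most $W$.

The counts in (a) and (b) have expectation at least $Q^4/2$. By Lemma 4 and Chernoff bounds, each event in (a)–(c) fails with probability $e^{-\Omega(Q^2)}$. Now fix frames satisfying (b) and (c). In a frame where $s$ is active, the expected length assigned to it is at most
$$\sum_{t\text{ active}}\frac{\ell(s,t)}{(1-\varepsilon)Ra_sa_t}\le\frac{L^*}{(1-\varepsilon)R}=\frac{W}{1+\varepsilon}.$$
Pieces have length at most $2\rho L\le2W/Q^4$. Another Chernoff bound shows that each event in (d) fails with probability $e^{-\Omega(Q^2)}$. There are $P^2Q^{O(1)}$ events, so all hold with probability at least $1-1/P$.

An active heavy message can transmit at least $W/\beta$ words in a frame, so by (a) it is completed. All pieces of a class have the same rounded length. By (d) and König's edge coloring theorem, they take time at most $W$ in each frame. The schedule takes time $R(W+2\alpha)=(1+O(\varepsilon))L$. Raising $L$ at the beginning adds $O(Q^{21}\alpha)$.

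It remains to compute the schedule. There are $rQ^{O(1)}$ pieces and items per port. All steps except the coloring consist of sorting, prefix sums and pointer jumping. A bipartite multigraph with $m$ edges can be optimally edge colored in $O(\log^3m)$ steps of an EREW PRAM with $O(m)$ processors and memory cells [17]. Thus the whole computation takes $Q^{O(1)}$ PRAM steps with $PV$ processors and cells, where $V=rQ^{O(1)}$.

Each PE simulates $V$ processors and cells. For one step, we sort cells and requests by address, serve the requests between neighbors in this order, and sort back. Batcher's network [4] with merge-split operations does this in $O(\log^2P)$ rounds of fixed, conflict-free transmissions of $O(V)$ words. The total communication time is $(\alpha+r\beta)Q^{O(1)}$, and the local work is $rQ^{O(1)}$. Dividing $\varepsilon$ by a constant completes the proof. ∎

The $k$-level sorting algorithms of [2] use exchanges with $r=O(P^{1/k})$. Suppose that $k$ and $\varepsilon$ are constant and that each PE holds at least $P^{1/k}\log^cP$ elements, for a sufficiently large constant $c$. Then the scheduling cost in Theorem 4 is of lower order than the cost $h\beta+\Theta(P^{1/k})\alpha$ of a level. In this range, the black box in their analysis can be replaced by an explicit single-ported algorithm.

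## 8 Conclusion

For $r=\omega(\log P)$, the estimate $h\beta+r\alpha$ can be achieved up to lower-order terms. For large $P$ and $L\ge\alpha\log^3P$, we have determined the worst-case excess over the load up to a constant factor. Forwarding does not change its order.

Several questions remain. We do not know whether the term $\sqrt{\alpha L\log P}$ in Theorem 1 is necessary, or whether coding can circumvent Theorem 2. As a function of $h$ and $r$ separately, the startup overhead is still open when $r$ is much smaller than $(h\beta/\alpha)^{1/3}$. Our constants and the powers of $\log P$ in Section 7 are too large for practical use. A simple distributed algorithm that attains the second-order term of Theorem 3 would be the most useful next step.

## References

[1] F. Afrati, T. Aslanidis, E. Bampis, and I. Milis. Scheduling in switching networks with set-up delays. *J. Combinatorial Optimization*, 9, 2005.

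[2] M. Axtmann, T. Bingmann, P. Sanders, and C. Schulz. Practical massively parallel sorting. In *SPAA*, 2015. arXiv:1410.6754.

[3] I. Bárány and T. Fiala. Nearly optimum solution of multimachine scheduling problems (in Hungarian). *Szigma*, 15, 1982. The greedy bound is attributed there to A. Racsmány.

[4] K. E. Batcher. Sorting networks and their applications. In *AFIPS Spring Joint Computer Conference*, 1968.

[5] D. Y. Burman, J. P. Lehoczky, and Y. Lim. Insensitivity of blocking probabilities in a circuit-switching network. *J. Applied Probability*, 21, 1984.

[6] M. Cherniavskii, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov, and A. Shekhovtsov. Closing open shop up to constant factors. arXiv:2611.38982.

[7] E. G. Coffman, M. R. Garey, D. S. Johnson, and A. S. LaPaugh. Scheduling file transfers. *SIAM J. Computing*, 14, 1985.

[8] P. Crescenzi, X. Deng, and C. H. Papadimitriou. On approximating a scheduling problem. *J. Combinatorial Optimization*, 5, 2001.

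[9] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM*, 53, 2006.

[10] L. A. Goldberg, M. Jerrum, T. Leighton, and S. Rao. Doubly logarithmic communication algorithms for optical-communication parallel computers. *SIAM J. Computing*, 26, 1997.

[11] T. Gonzalez and S. Sahni. Open shop scheduling to minimize finish time. *J. ACM*, 23, 1976.

[12] O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Comm. Mathematical Physics*, 25, 1972.

[13] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM J. Computing*, 18, 1989.

[14] L. Jiang and J. Walrand. A distributed CSMA algorithm for throughput and utility maximization in wireless networks. *IEEE/ACM Trans. Networking*, 18, 2010.

[15] J. Kahn. Asymptotics of the chromatic index for multigraphs. *J. Combinatorial Theory B*, 68, 1996.

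[16] F. P. Kelly. Loss networks. *Annals of Applied Probability*, 1, 1991.

[17] G. Lev, N. Pippenger, and L. G. Valiant. A fast parallel algorithm for routing in permutation networks. *IEEE Trans. Computers*, C-30, 1981.

[18] Y. Rabinovich, A. Sinclair, and A. Wigderson. Quadratic dynamical systems. In *FOCS*, 1992.

[19] P. Sanders and R. Solis-Oba. How helpers hasten h-relations. *J. Algorithms*, 41, 2001.

[20] D. P. Williamson et al. Short shop schedules. *Operations Research*, 45, 1997.

[21] Asymptotically tight approximability bounds for flow-shop scheduling and a 4/3 lower bound for open-shop scheduling. arXiv:2612.46012.

[22] A sharp makespan bound for dense open shop schedules: Resolving the Chen–Strusevich conjecture. arXiv:2612.32663.

## Appendix A: Computing the Stationary Frames

If $L\ge\alpha P^3$, the Birkhoff schedule already satisfies Theorem 1. Otherwise there are $O(\log P)$ phases, each with $A\le P$ and $B=O(P^4)$. The numbers of frames, ticks and pieces are then polynomial in $P$, and so are $1/x_e$ and $1/\eta$. We only have to explain how to find the activities and how to draw $M_1$.

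Jerrum and Sinclair [13] sample from the hard-core distribution on matchings within total variation distance $\zeta$. The time is polynomial in the input size, the largest activity and $\log(1/\zeta)$. Parallel edges are handled by adding their activities.

Let $m$ be the number of pieces. By Lemma 1, the function $g$ in (2) has its global maximum in the box
$$\ln x_e\le\theta_e\le\ln(x_e/\eta^2).$$
The box has polynomial diameter, and all activities in it are polynomially bounded. The gradient of $g$ is $x$ minus the vector of marginals. It has norm at most $\sqrt m$ and can be estimated to any inverse polynomial accuracy by sampling. For any inverse polynomial $\xi$, projected gradient ascent therefore finds a point $\theta$ of the box with $g(\theta)\ge\max g-\xi$. It takes polynomial time and fails with probability at most $\xi$.

The Hessian of $g$ is minus the covariance matrix of $m$ indicator variables, so its norm is at most $m$. Hence $\|\nabla g(\theta)\|^2\le2m\xi$. Thus all marginals are within any desired inverse polynomial of $x$.

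Since $\theta$ lies in the box, (3) holds exactly. The process of Section 4.2 is stationary for any activities. In the proof of Lemma 2, only the probabilities of being unmatched or open change, and they change by an inverse polynomial. The error in drawing $M_1$ and the possible failure of the gradient method add at most $(\zeta+\xi)S$ to the expected loss. For sufficiently small $\zeta$ and $\xi$, the expected loss per frame stays below the bound $5\varepsilon S$ used in Lemma 3. A failed phase is detected during the computation and generated again, which takes at most two attempts in expectation.
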